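# Approximate Linear Programming in Cube-Root Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much work space is needed to solve a linear program? For programs with $N$ variables and inequalities in total, at inverse-polynomial accuracy, the best bound that we know in terms of $N$ is $\tilde O(\sqrt N)$. It comes from interior point methods. We improve the exponent to $1/3$, unconditionally.

Consider the problem: maximize $c\cdot x$ subject to $Ax\le b$ and $x\in[-R,R]^d$, with integer coefficients of absolute value at most $U$. We give a deterministic algorithm that finds a point that is feasible and optimal up to an additive $\varepsilon$, using $\tilde O(N^{1/3}\log(UR/\varepsilon))$ bits of work space. Its running time is exponential in this space bound.

We then consider the preprocessing model of Kalai, Raz and Regev. For every fixed bounded rational polyhedron with $n$ inequalities, a semi-positive program can be approximated within a factor $1-\varepsilon$ in space $\tilde O(n^{1/3}\log(1/\varepsilon))$. Here the output is exactly feasible, and the length of the coefficients enters only polylogarithmically. As a further consequence, comparator circuits with $S$ gates can be evaluated exactly in space $\tilde O(S^{1/3})$.

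The proof shows that a hint of $\tilde O(k)$ bits lets one advance along the central path by a constant factor in parallel time $\tilde O(\sqrt{n/k})$. The hint is obtained from a leave-one-out argument and boosting.

**Keywords:** Linear programming, space complexity, preprocessing, interior point methods, sample compression

## 1. INTRODUCTION

The time needed for Linear Programming has been reduced many times, and it was recently shown to essentially match the time needed for matrix multiplication [12]. Much less is known about space.

We write a linear program as
$$\text{maximize } c\cdot x\quad\text{subject to } Ax\le b;\ x\in\mathbb R^d,$$
where $A$ has $n$ rows. As usual, the input is read-only, the output is write-only, and space is the number of bits on the work tape. In this introduction we assume $d\le n$. The notation $\tilde O$ hides factors that are polylogarithmic in the input length.

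### 1.1 The Space Complexity of Linear Programming

Most of what is known concerns hardness. Dobkin, Lipton and Reiss [6] proved that Linear Programming is P-hard, and Serna [22] extended this to approximation. Kalai, Raz and Regev [13] asked what the space complexity of the problem is, and showed that it stays hard when the polyhedron is fixed and may be preprocessed arbitrarily. Even in the *semi-positive* case, where $x,c\ge0$, they showed that approximation in space $2^{(\log n)^{o(1)}}$ is unlikely. These results do not say how large the space must be.

On the algorithmic side, Luby and Nisan [17] approximate positive linear programs in space polynomial in $\log n$ and $1/\varepsilon$. For general programs, or for small $\varepsilon$, we know of two approaches:

- One can enumerate all bases, in space $\tilde O(d)$.
- One can run an interior point method. Renegar's method [21] takes $\tilde O(\sqrt n\,L)$ iterations, where $L$ is the number of bits of accuracy. Each iteration has polylogarithmic depth (see, e.g., [9]). Since depth can be simulated by space [2], this gives space $\tilde O(\sqrt n\,L)$. Lee and Sidford [14] reduced the number of iterations to $\tilde O(\sqrt d\,L)$.

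Both approaches take time exponential in their space. The polynomial-time algorithms that we know use at least linear space (see, e.g., [16]).

The square root is also the best exponent known for general circuits. Williams [25], building on Cook and Mertz [5], evaluates circuits of size $S$ in space $\tilde O(\sqrt S)$.

### 1.2 Our Results

Our first result (Theorem 9) is that Linear Programming can be approximated deterministically in space
$$\tilde O(n^{1/3}L),\qquad L=\log(nUR/\varepsilon).$$
Here $U$ bounds the integer coefficients, $R$ bounds the variables, and $\varepsilon$ is the additive error allowed in the constraints and in the objective. When $U$, $R$ and $1/\varepsilon$ are polynomial in $n$, the space is $O(n^{1/3}\log^4 n)$. We make no assumption on the signs, sparsity or conditioning of $A$, and no interior point is needed.

Our second result (Theorem 10) is in the model of [13]. After a bounded rational polyhedron is preprocessed into a string of polynomial length, $L$ can be replaced by $\log(n/\varepsilon)$, where $\varepsilon$ is now the error relative to the range of the objective. The output is exactly feasible. In the semi-positive case this is a $(1-\varepsilon)$-approximation. Thus the hardness of approximation in [13] cannot be strengthened beyond space $n^{1/3+o(1)}$, even for the factor $1-1/\mathsf{poly}(n)$.

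Both results follow from a tradeoff between nondeterminism and depth (Theorem 1). For every $k\le n$, a circuit of polynomial size solves the problem with $\tilde O(kL)$ guessed bits and depth $\tilde O(\sqrt{n/k}\,L)$. The case $k=1$ recovers the classical depth bound. The case $k=n^{1/3}$ gives our space bound.

We also obtain an exact combinatorial consequence (Corollary 11). Comparator circuits with $S$ gates can be evaluated in space $O(S^{1/3}\log^4S)$.

These results have three limitations. They do not speed up algorithms that are restricted to polynomial work. They improve on the $\sqrt d$ of [14] only when $n$ is below $d^{3/2}$. They improve on basis enumeration only when $L$ is below $d/n^{1/3}$, so they do not help with exact Linear Programming in general. We do not know whether the exponent $1/3$ is optimal.

**Sources of the ideas.** Our basic iteration is Peaceman–Rachford splitting [15]. The closest use of it is by Jiang, Kyng and Zöcklein [12], who write a long step along the central path as a fixed point of the same nonexpansive map, in order to save time. Like them, we use a well-known $\ell_1$ bound between nearby central points (see [24]). Reweighting the central path is a familiar tool [14, 18].

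The leave-one-out argument is from learning theory [11]. So is the use of boosting to compress a sample [8, 20], with medians in the real-valued case [10]. A similar reweighting appears in Clarkson's algorithm [4]. Our hints play a role like that of the sampled vertices in parallel transitive closure [23].

To the best of our knowledge, two ingredients are new. One is the choice of metric in Lemma 4. The other is the use of a sample of coordinates to predict an entire central point (Lemmas 7 and 8).

### 1.3 Organization of the Paper

Section 2 contains the tradeoff, for linear programs in a normal form. Section 3 derives the other results from it.

## 2. A GUESS-AND-CHECK APPROACH

A *centered instance* of order $n$ consists of a linear subspace $V\subseteq\mathbb R^n$, given by a rational basis, and positive rational vectors $p,q$ with $\frac12\le p_jq_j\le2$ for all $j$. A pair $(s,y)$ is *consistent* if $s\in p+V$ and $y\in q+V^\perp$. An *$\varepsilon$-solution* is a consistent pair with $s,y\ge0$ and $s\cdot y\le\varepsilon$.

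One should think of $s$ as the slack vector $b-Ax$, of $y$ as a dual solution, and of $s\cdot y$ as the duality gap.

**Theorem 1.** *Consider centered instances of order $n\ge2$, together with a power of two $\varepsilon<1$. Let $m$ be the total input length, and let $\ell=\log(n/\varepsilon)$.*

1. *For every integer $1\le k\le n$, there is a log-space uniform Boolean circuit of size $\mathsf{poly}(m)$ and depth $O(\sqrt{n/k}\cdot\ell\log^3m)$ that receives the input and a hint of $O(k\ell\log^3m)$ bits. On every hint it either rejects or outputs an $\varepsilon$-solution. For every input, some hint is not rejected.*
2. *An $\varepsilon$-solution can be computed deterministically in space $O(n^{1/3}\ell\log^3m)$.*

**High-level idea.** We follow the central path, halving the duality gap in each phase. Let $s$ be the next central point. The previous point determines each coordinate of $s$ up to a factor $O(n)$.

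We first show that if every coordinate of $s$ is known up to a factor $\alpha$, then $s$ can be found in $\tilde O(\alpha)$ parallel steps. So we want to reduce $\alpha$ to about $\sqrt{n/k}$.

Suppose that we care only about a set $J$ of $k$ coordinates. We can then give each of them weight about $n/k$, while keeping the total weight $O(n)$. With these weights, $O(\sqrt{n/k})$ steps halve $\alpha$ on most of $J$.

To pass from $k$ coordinates to all $n$, the hint names $k-1$ random coordinates. For every other coordinate $j$, in parallel, we add $j$ to this sample and keep only the estimate obtained for $j$. A random $j$ is indistinguishable from the sampled coordinates, so its estimate is likely to be good. This holds for every distribution on the coordinates. By boosting, the median of $O(\log n)$ such predictors is therefore good everywhere.

### 2.1 Preliminaries

#### 2.1.1 Notation

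Products, quotients and square roots of vectors are taken coordinatewise. The inner product is $u\cdot v$, and $\mathbf 1$ is the all-ones vector. Logarithms in complexity bounds and parameter choices are in base 2.

For positive numbers $g,s$, we call $g$ an *$\alpha$-estimate* of $s$ if $1/\alpha\le g/s\le\alpha$. For vectors we require this in every coordinate. For positive vectors $v,s$, let
$$D(v,s)=\sum_j\Big(\frac{v_j}{s_j}+\frac{s_j}{v_j}-2\Big)=\sum_j\frac{(v_j-s_j)^2}{v_js_j}.$$
If $D(v,s)\le1/4$, then $v$ is a 2-estimate of $s$.

Any two consistent pairs satisfy
$$(s-s')\cdot(y-y')=0.\tag{1}$$

#### 2.1.2 Depth and Space

All circuits have bounded fan-in. We use the following standard results.

**Fact 2.**

1. *([2]) Each output bit of a log-space uniform circuit of size $\mathsf{poly}(m)$ and depth $\Delta$ can be computed in space $O(\Delta+\log m)$.*
2. *(See [1, 3] for inversion.) On rational inputs of length $\beta$, the following have log-space uniform circuits of size $\mathsf{poly}(\beta)$ and depth $O(\log^2\beta)$: matrix multiplication, matrix inversion, sorting, and computing quotients and square roots to $\beta$ bits.*

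#### 2.1.3 The Central Path

For $\mu>0$, let $s(\mu)$ minimize $q\cdot s-\mu\sum_j\ln s_j$ over the positive vectors in $p+V$. The minimizer exists because $p,q>0$, and it is unique by strict convexity. Its optimality condition is $q-\mu/s(\mu)\in V^\perp$. Thus $(s(\mu),\mu/s(\mu))$ is consistent.

**Lemma 3.** *Let $(s',y')$ be a positive consistent pair with $\mu/2\le s'_jy'_j\le2\mu$ for all $j$. Let $u$ be a 2-estimate of $s'$, and let $s=s(\mu)$. Then*
$$\sum_j\Big(\frac{u_j}{s_j}+\frac{s_j}{u_j}\Big)\le12n.\tag{2}$$

**Proof.** Equation (1) gives $s'\cdot(\mu/s)+s\cdot y'=n\mu+s'\cdot y'\le3n\mu$. Since $y'\ge\mu/(2s')$, we get $\sum_j(s'_j/s_j+s_j/s'_j)\le6n$. Replacing $s'$ by $u$ at most doubles each term. $\square$

### 2.2 A Splitting Iteration

In Sections 2.2 and 2.3 we fix $\mu$, write $s=s(\mu)$, and replace $q$ by $q/\mu$. After this rescaling, $(s,1/s)$ is consistent.

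We assume that we are given a vector $u$ satisfying (2). Then $D(u,s)\le10n$, and $u$ is a $12n$-estimate of $s$. Let $\lambda=\lceil\log(12n)\rceil$. To *clip* a vector means to move its $j$-th coordinate to the nearest point of $[2^{-\lambda}u_j,2^{\lambda}u_j]$, for every $j$. This interval contains $s_j$. Hence clipping preserves $\alpha$-estimates of $s$ and does not increase $D(\cdot,s)$.

For a positive vector $r$, let $\|z\|_r^2=\sum_jz_j^2/r_j$. For all vectors $a,a'$,
$$\|a+ra'\|_r^2-\|a-ra'\|_r^2=4\,a\cdot a'.\tag{3}$$

For every $z$, there is a unique consistent pair $(s',y')$ with $s'+ry'=z$. Indeed, let the columns of $B$ be the basis of $V$. Then $s'=p+B\xi$, where $\xi$ solves the nonsingular system
$$B^{\mathsf T}\mathrm{diag}(1/r)B\,\xi=B^{\mathsf T}\big((z-p)/r-q\big).$$
Define $T_r(z)=s'-ry'$. This map is affine. By (1) and (3), it is an isometry for $\|\cdot\|_r$.

**The procedure** $\mathsf{Split}(v,g,w,M)$. The arguments are positive vectors $v,g,w$ and a positive integer $M$. Set
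$$r=vg,\qquad z^{(0)}=v-g,\qquad z^{(t+1)}=T_r\Big(\sqrt{(z^{(t)})^2+4rw}\Big),$$
and
$$s^{(t)}=\tfrac12\Big(z^{(t)}+\sqrt{(z^{(t)})^2+4rw}\Big).$$
The output is $\bar s=\frac1M\sum_{t=0}^{M-1}s^{(t)}$.

**High-level idea.** The procedure receives two kinds of information on $s$. The vector $v$ is close to $s$ on average, and the vector $g$ is close to $s$ in the worst coordinate. The usual metric for a point $v$ would be $r=v^2$. We use the geometric mean of $v^2$ and $g^2$. With this choice, the initial squared distance is bounded by the product of the two errors.

**Lemma 4.** *If $g$ is an $\alpha$-estimate of $s$, then*
$$\sum_j\Big(\frac{\bar s_j}{s_j}+w_j\frac{s_j}{\bar s_j}\Big)\le n+\sum_jw_j+\frac{\alpha\,D(v,s)}M.\tag{4}$$

**Proof.** Let $y=1/s$ and $z^*=s-ry$. Then $T_r(s+ry)=z^*$. Let $y^{(t)}=w/s^{(t)}$. By the definition of $s^{(t)}$,
$$s^{(t)}-ry^{(t)}=z^{(t)},\qquad s^{(t)}+ry^{(t)}=\sqrt{(z^{(t)})^2+4rw}.$$
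Since $T_r$ is an isometry, Equation (3) gives
$$\begin{aligned}\|z^{(t+1)}-z^*\|_r^2&=\|(s^{(t)}-s)+r(y^{(t)}-y)\|_r^2\\&=\|z^{(t)}-z^*\|_r^2+4\,(s^{(t)}-s)\cdot(y^{(t)}-y).\end{aligned}$$

Write $F(h)=\sum_j(h_j/s_j+w_js_j/h_j)$. The last inner product equals $n+\sum_jw_j-F(s^{(t)})$. Summing over $t<M$ and using the convexity of $F$, we get
$$F(\bar s)\le n+\sum_jw_j+\frac{\|z^{(0)}-z^*\|_r^2}{4M}.$$

Finally, $z^{(0)}-z^*=v-g-s+vg/s=(v-s)(s+g)/s$. Therefore
$$\|z^{(0)}-z^*\|_r^2=\sum_j\frac{(v_j-s_j)^2}{v_js_j}\cdot\frac{(s_j+g_j)^2}{s_jg_j}\le4\alpha\,D(v,s).\qquad\square$$

**Lemma 5.** *Suppose that the instance and $v,g,w$ are rational, of total length $\beta$, and that $M=O(\beta)$. Then a log-space uniform circuit of size $\mathsf{poly}(\beta)$ and depth $O(M\log^2\beta)$ computes a $(1+\frac1{40n})$-estimate of $\bar s$. Each coordinate of its output is a power of two times an integer of $O(\log n)$ bits.*

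**Proof.** The coefficients of $T_r$ are computed exactly, by one matrix inversion. The map $z\mapsto\sqrt{z^2+4rw}$ is 1-Lipschitz in each coordinate. So one step of the iteration is nonexpansive for $\|\cdot\|_r$. This has two consequences.

First, $\|z^{(t)}-z^{(0)}\|_r\le t\|z^{(1)}-z^{(0)}\|_r\le2^{\mathsf{poly}(\beta)}$. Since $s^{(t)}\ge rw/\sqrt{(z^{(t)})^2+4rw}$, all coordinates of $s^{(t)}$ lie between $2^{-\mathsf{poly}(\beta)}$ and $2^{\mathsf{poly}(\beta)}$.

Second, if each step is computed with error at most $\delta$ in $\|\cdot\|_r$, then each $z^{(t)}$ has error at most $M\delta$.

Each coordinate of $s^{(t)}$ is a 1-Lipschitz function of the same coordinate of $z^{(t)}$. Hence fixed-point arithmetic with $\mathsf{poly}(\beta)$ bits gives $\bar s$ with relative error at most $1/(200n)$. We round the result to $O(\log n)$ significant bits. By Fact 2, each step has depth $O(\log^2\beta)$. $\square$

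From now on, $\mathsf{Split}$ denotes this circuit. Its output satisfies (4) with the right-hand side multiplied by $1+\frac1{40n}$.

**Lemma 6.** *Given an integer $M$ and an $M$-estimate $g$ of $s$, one can compute a vector $v$ with $D(v,s)\le1/4$ by $O(\log n)$ successive calls to $\mathsf{Split}$, each with $4M$ steps.*

**Proof.** Start with $v=u$. Repeatedly replace $v$ by the clipped output $v'$ of $\mathsf{Split}(v,g,\mathbf 1,4M)$. By Lemmas 4 and 5,
$$D(v',s)+2n\le\Big(1+\frac1{40n}\Big)\Big(2n+\frac{D(v,s)}4\Big).$$
So $D(v',s)\le\frac1{20}+\frac13D(v,s)$. After $i$ calls, $D(v,s)\le\frac3{40}+10n/3^i$. This is at most $1/4$ once $3^i\ge60n$. $\square$

### 2.3 Improving an Estimate with a Hint

Let $\theta$ be the smallest power of two that is at least $\sqrt{n/k}$, and let
$$M=144\,\theta.$$
Note that $n\le k\theta^2\le4n$. Throughout this subsection, $g$ is a given $\alpha$-estimate of $s$, where $\alpha\ge M$. We call a number *good for $j$* if it is an $(\alpha/2)$-estimate of $s_j$.

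For $J\subseteq[n]$, let $w^J$ be the vector that equals $\theta^2$ on $J$ and $1$ elsewhere. Define
$$E(J)=\mathsf{Split}(u,g,w^J,M)/\theta.$$

**Lemma 7.** *If $|J|\le k$, then there are at most $k/4$ indices $j\in J$ such that $E(J)_j$ is not good for $j$.*

**Proof.** Let $h=\theta E(J)$. We have $\sum_jw^J_j\le5n$ and $D(u,s)\le10n$. By Lemmas 4 and 5, and since $\alpha\ge M$,
$$\sum_j\Big(\frac{h_j}{s_j}+w^J_j\frac{s_j}{h_j}\Big)\le\frac{41}{40}\Big(6n+\frac{10n\alpha}M\Big)\le\frac{18n\alpha}M.$$
All terms on the left are positive. The term of an index $j\in J$ equals
$$\theta\Big(\frac{E(J)_j}{s_j}+\frac{s_j}{E(J)_j}\Big),$$
which exceeds $\theta\alpha/2$ if $E(J)_j$ is not good for $j$. So the number of such indices is at most $36n/(\theta M)=n/(4\theta^2)\le k/4$. $\square$

**Lemma 8.** *There is a procedure that, for some hint of $O(k\log^2n)$ bits, turns $g$ into an $(\alpha/2)$-estimate of $s$. It makes $O(n\log n)$ calls to $\mathsf{Split}$ in parallel, each with $M$ steps, and then takes medians and clips.*

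**Proof.** A *list* $\Gamma$ consists of $k-1$ pairs $(j,e)$, where $j\in[n]$ and $e$ is an integer with $|e|\le\lambda$. Let $J(\Gamma)$ be the set of indices that occur in $\Gamma$. The list defines a predictor
$$P_\Gamma(j)=\begin{cases}2^eu_j&\text{if $(j,e)$ is the first pair of $\Gamma$ with index $j$,}\\ E\big(J(\Gamma)\cup\{j\}\big)_j&\text{if }j\notin J(\Gamma).\end{cases}$$
We say that $P_\Gamma$ *fails* on $j$ if $P_\Gamma(j)$ is not good for $j$.

We first show that for every distribution $\pi$ on $[n]$, some predictor fails on a set of $\pi$-measure at most $1/4$.

Draw $j_1,\dots,j_k$ independently from $\pi$, and let $J=\{j_1,\dots,j_k\}$. Let $\Gamma$ list $j_1,\dots,j_{k-1}$, each index $j$ with an exponent $e$ such that $2^eu_j$ is a 2-estimate of $s_j$. Then $P_\Gamma$ does not fail on $J(\Gamma)$.

Call a position $i\in[k]$ *bad* if $j_i$ occurs exactly once in the sequence and $E(J)_{j_i}$ is not good for $j_i$. If $P_\Gamma$ fails on $j_k$, then position $k$ is bad. By Lemma 7, every sequence has at most $k/4$ bad positions. The vector $E(J)$ does not depend on the order of the sequence, so all positions are bad with the same probability. Hence $P_\Gamma$ fails on $j_k$ with probability at most $1/4$. Since $j_k$ is independent of $\Gamma$, some fixed $\Gamma$ is as required.

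We now combine $\rho=6\lceil\log n\rceil+1$ lists. Give each index weight 1. For $i=1,\dots,\rho$, choose a list $\Gamma_i$ whose predictor fails on at most a quarter of the current total weight, and double the weight of every index on which it fails. The final total weight is at most $n(5/4)^\rho$.

Suppose that at least $\rho/2$ of the predictors fail on some index. Then $2^{\rho/2}\le n(5/4)^\rho$, that is, $(32/25)^{\rho/2}\le n$. This is false, because $(32/25)^3>2$.

So for every $j$, a strict majority of the numbers $P_{\Gamma_i}(j)$ lie in the interval $[2s_j/\alpha,\ \alpha s_j/2]$. Their median lies there too. The hint is $(\Gamma_1,\dots,\Gamma_\rho)$, and the procedure outputs the clipped vector of medians. $\square$

The choice of the lists depends on $s$, but it is used only to prove that a suitable hint exists. The procedure itself uses neither $s$ nor $\alpha$.

### 2.4 Proof of Theorem 1

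**Proof.** The circuit starts with $u=p$. It runs one phase for each $\mu=1,\frac12,\frac14,\dots$, ending with the first $\mu\le\varepsilon/n$. A phase uses $q/\mu$ in place of $q$, and has two steps.

1. Set $g=u$. Apply the procedure of Lemma 8 to $g$ a total of $\lambda$ times, each time with a fresh part of the hint.
2. Apply Lemma 6 with this $g$, and replace $u$ by the result.

After the last phase, the circuit computes exactly the pair $(s',y')$ that is consistent with respect to $q/\mu$ and satisfies
$$s'+u^2y'=2u.\tag{5}$$
It outputs $(s',\mu y')$ if this is an $\varepsilon$-solution, and rejects otherwise. Thus it never gives a wrong output.

*Some hint is not rejected.* We show by induction that, for a suitable hint, each phase ends with $D(u,s(\mu))\le1/4$.

At the start of a phase, Lemma 3 gives (2). In the first phase we apply it to the pair $(p,q)$. In a later phase we apply it to $(s(2\mu),2\mu/s(2\mu))$, whose first component has $u$ as a 2-estimate.

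Let $\alpha_i=\max(M,12n/2^i)$. Initially $g$ is an $\alpha_0$-estimate of $s(\mu)$. By Lemma 8, the hints can be chosen one after another so that $g$ is an $\alpha_i$-estimate after $i$ applications. Since $\alpha_\lambda=M$, Lemma 6 applies, and the induction is complete.

Now let $s=s(\mu)$ for the last $\mu$, and let $y=1/s$. By (1), the vectors $(s'-s)/u$ and $u(y'-y)$ are orthogonal. By (5), their sum is $2\cdot\mathbf 1-s/u-u/s$. Therefore
$$\|(s'-s)/u\|_2^2+\|u(y'-y)\|_2^2\le D(u,s)^2\le\tfrac1{16}.$$
All coordinates of $s/u$ and of $uy$ are at least $1/2$, so $s'$ and $y'$ are positive. Equation (5) says that $s'_j/u_j+u_jy'_j=2$, and so $s'_jy'_j\le1$. Hence $s'\cdot(\mu y')\le n\mu\le\varepsilon$, and the circuit does not reject.

*Resources.* There are $O(\ell)$ phases. Because of clipping, on every hint, each coordinate $u_j$, $v_j$ or $g_j$ stays within a factor $2^{O(\ell\lambda)}$ of $p_j$. Each such coordinate is a power of two times either $p_j$ or an integer of $O(\log n)$ bits. So every call to $\mathsf{Split}$ has input length $\mathsf{poly}(m)$.

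A phase consists of $O(\log n)$ successive layers of calls. By Lemma 5 and Fact 2, each layer has size $\mathsf{poly}(m)$ and depth $O(\sqrt{n/k}\log^2m)$. A phase reads $O(k\log^3n)$ bits of the hint. This proves Item 1.

For Item 2, take $k=\lceil n^{1/3}\rceil$. Enumerate the hints on the work tape, and use Fact 2 to test whether each one is rejected. For the first hint that is not, compute the output bits one at a time. The hint length and the depth are both $O(n^{1/3}\ell\log^3m)$, and hence so is the space. $\square$

## 3. LINEAR PROGRAMMING WITH AND WITHOUT PREPROCESSING

We now remove the assumption that the instance is centered.

**Theorem 9.** *Let $A\in\mathbb Z^{n\times d}$, $b\in\mathbb Z^n$ and $c\in\mathbb Z^d$ have entries of absolute value at most $U$, where $U$ is a positive integer. Let $R$ be a positive integer and let $\varepsilon<1$ be a power of two. Put*
$$H=\{x\in[-R,R]^d:Ax\le b\},\qquad N=n+d,\qquad L=\log(NUR/\varepsilon).$$
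*There is a deterministic algorithm, using space $O(N^{1/3}L\log^3(NL))$, that either correctly reports that $H$ is empty, or outputs $x\in[-R,R]^d$ such that*
$$Ax\le b+\varepsilon\mathbf 1\qquad\text{and}\qquad c\cdot x\ge c\cdot x'-\varepsilon\ \text{ for all }x'\in H.$$

**Theorem 10.** *There is a deterministic algorithm with the following property. For every nonempty bounded rational polyhedron $H=\{x:Ax\le b\}$ with $n$ inequalities, there is an advice string whose length is polynomial in the length of $(A,b)$. Given this string, any rational $c$, and any power of two $\varepsilon<1$, the algorithm outputs $x\in H$ with*
$$c\cdot x\ge\mathrm{OPT}-\varepsilon(\mathrm{OPT}-\mathrm{MIN}),$$
*where $\mathrm{OPT}$ and $\mathrm{MIN}$ are the maximum and minimum of the objective on $H$. It uses space $O(n^{1/3}\log(n/\varepsilon)\log^3m)$, where $m$ is the length of $(A,b,c,\varepsilon)$. In the semi-positive case, $c\cdot x\ge(1-\varepsilon)\mathrm{OPT}$.*

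In both proofs, the centered instance is never stored. Its bits are recomputed on demand, as are the bits of the solution given by Theorem 1. The translations use only the operations of Fact 2, so they add $O(\log^2m)$ space on inputs of length $m$.

### 3.1 Proof of Theorem 9

**High-level idea.** We use a standard penalty construction. The inequalities may be violated by an amount $\tau$, at a high price. When $\tau$ is very large, we can write down a nearly central point.

**Proof.** Let $\Lambda=(2dUR+1)/\varepsilon$. For $x\in\mathbb R^d$ and $\tau\in\mathbb R$, define
$$\sigma(x,\tau)=(b-Ax+\tau\mathbf 1,\ \ R\mathbf 1-x,\ \ R\mathbf 1+x,\ \ \tau)\in\mathbb R^{n+2d+1}.$$
The image of $\sigma$ is a translate of a linear subspace $V$. The vectors $y=(y^1,y^2,y^3,y^4)$ that satisfy
$$A^{\mathsf T}y^1+y^2-y^3=c,\qquad\mathbf 1\cdot y^1+y^4=\Lambda\tag{6}$$
form a translate of $V^\perp$. For every such $y$,
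$$\sigma(x,\tau)\cdot y=\Lambda\tau-c\cdot x+b\cdot y^1+R\,\mathbf 1\cdot(y^2+y^3).\tag{7}$$

Let $\tau_0=2(n+1)UR$, $\mu_0=2\Lambda UR$ and $p=\sigma(0,\tau_0)$. Define $y_0$ as follows. All coordinates of $y_0^1$, and also $y_0^4$, equal $\Lambda/(n+1)$. With $h=c-A^{\mathsf T}y_0^1$, set
$$y_0^2=2\Lambda U\mathbf 1+h/2,\qquad y_0^3=2\Lambda U\mathbf 1-h/2.$$
Then $y_0$ satisfies (6). Since $|b_i|\le\tau_0/2$ and $|h_i|\le2\Lambda U$, all coordinates of the product $py_0$ lie in $[\mu_0/2,3\mu_0/2]$. So $(V,p,y_0/\mu_0)$ is a centered instance, of length $\mathsf{poly}(N,L)$.

Apply Theorem 1 with accuracy $\varepsilon/\mu_0$, rounded down to a power of two. This takes the claimed space. After mult/plying the dual part by $\mu_0$, we have $(x,\tau)$ with $\sigma(x,\tau)\ge0$, and $y\ge0$ satisfying (6), such that $\sigma(x,\tau)\cdot y\le\varepsilon$.

For every $x'\in H$ we have $\sigma(x',0)\cdot y\ge0$. Hence, by (7),
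$$\Lambda\tau-c\cdot x+c\cdot x'\le\varepsilon.$$
This gives $c\cdot x\ge c\cdot x'-\varepsilon$. If $H$ is nonempty, it also gives $\Lambda\tau\le2dUR+1$, that is, $\tau\le\varepsilon$.

The algorithm outputs $x$ if $\tau\le\varepsilon$. Otherwise it reports that $H$ is empty. $\square$

### 3.2 Proof of Theorem 10

**High-level idea.** The advice describes the analytic center of $H$. It serves as a starting point for every objective, and the initial gap is at most $O(n)$ times the range of that objective.

**Proof.** The case where $H$ is a single point is trivial. Otherwise, the advice includes a rational parametrization of the affine hull of $H$, and we discard the inequalities that are tight on all of $H$. So we may assume that $H$ is full-dimensional and that no slack vanishes identically. Since $H$ is bounded, $A$ has full column rank. Let $V$ be its column space.

Let $s^*$ maximize $\sum_j\ln s_j$ over the slack vectors $s=b-Ax$, $x\in H$. Then $1/s^*\in V^\perp$. Hence $\sum_js_j/s^*_j=n$ for every slack vector $s$, and so $s^*_j$ is an $n$-estimate of the maximum of $s_j$ on $H$. This maximum is attained at a vertex, so it is a positive rational of polynomial length.

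Round $s^*$ and $1/s^*$ to polynomially many bits, and project them orthogonally onto $b+V$ and $V^\perp$, respectively. This gives positive rational vectors $p=b-Ax_0$ and $y_0\in V^\perp$, of polynomial length, such that all coordinates of $py_0$ lie in $[3/4,5/4]$. The advice contains $A$, $b$, $x_0$ and $y_0$.

Consider a query $c$. If $c=0$, we output $x_0$. Otherwise, let
$$Q=A^{\mathsf T}\mathrm{diag}(1/p^2)A,\qquad f=(AQ^{-1}c)/p^2,\qquad\nu=\sqrt{c\cdot Q^{-1}c}.$$
Then $A^{\mathsf T}f=c$ and $\|pf\|_2=\nu$. The point $x_0+Q^{-1}c/\nu$ has slack $p(\mathbf 1-pf/\nu)\ge0$ and objective value $c\cdot x_0+\nu$. Therefore $\mathrm{OPT}-\mathrm{MIN}\ge\nu$.

Choose a power of two $\gamma$ with $1/8<\gamma\nu\le1/4$, and let $q=y_0+\gamma f$. Then $(V,p,q)$ is a centered instance. Theorem 1, with accuracy $\varepsilon/8$, gives $x\in H$ and $y\ge0$ such that $A^{\mathsf T}y=\gamma c$ and $(b-Ax)\cdot y\le\varepsilon/8$. For every $x'\in H$,
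$$\gamma\,c\cdot(x'-x)=(b-Ax)\cdot y-(b-Ax')\cdot y\le\varepsilon/8.$$
Hence $\mathrm{OPT}-c\cdot x\le\varepsilon\nu\le\varepsilon(\mathrm{OPT}-\mathrm{MIN})$.

In the semi-positive case the original objective has $\mathrm{MIN}\ge0$, which gives the last claim. $\square$

### 3.3 Comparator Circuits

A comparator circuit acts on Boolean registers. Each gate replaces the contents of two registers by their minimum and maximum. Evaluating such circuits is equivalent, under log-space reductions, to lexicographically first maximal matching and to several stable marriage problems [19].

The bound of [25] for general circuits gives space $\tilde O(\sqrt S)$ for $S$ gates. We go below it by using a linear program. The idea of doing so for such networks is due to Feder, Megiddo and Plotkin [7].

**Corollary 11.** *A comparator circuit with $S\ge2$ gates can be evaluated on a given input in deterministic space $O(S^{1/3}\log^4S)$.*

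**Proof.** We may assume that there are at most $2S$ registers. For each gate, with inputs $a,a'$, introduce variables $x,x'\in[0,1]$ for its two outputs, with the constraints
$$x\le a,\qquad x\le a',\qquad x+x'=a+a'.$$
Here each of $a,a'$ is an input bit or an earlier variable. The true evaluation is feasible. So Theorem 9, with $c=0$, returns a point that violates each constraint by at most $\varepsilon$.

At this point, each gate satisfies
$$x^2+x'^2-a^2-a'^2=2(a-x)(a'-x)+O(\varepsilon).$$
Sum this over all gates. The left side telescopes to the sum of the squares of the final register values, minus the sum of the input bits. Each final value $z$ satisfies $z^2\le z+O(\varepsilon)$, and the sum of the registers is preserved up to $O(S\varepsilon)$. Hence
$$\sum_{\text{gates}}(a-x)(a'-x)\le O(S\varepsilon).$$

Every term is at least $-O(\varepsilon)$, so every term is at most $O(S\varepsilon)$. It follows that each gate outputs the minimum and maximum of its inputs, up to an error of $O(\sqrt{S\varepsilon})$. Minimum and maximum are 1-Lipschitz in the $\ell_\infty$ norm. So all values are within $O(S\sqrt{S\varepsilon})$ of the true evaluation.

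Take $\varepsilon$ to be a sufficiently small power of two of order $S^{-3}$. Rounding to the nearest integer then recovers the true evaluation. $\square$
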